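# Random bistochastic quantum maps: the Sinkhorn algorithm and the flat measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of bistochastic quantum maps with $k$ Kraus operators of size $N$ are studied. We compare the flat measure on such maps with the measure obtained by applying the operator Sinkhorn algorithm to independent Gaussian matrices. For every $N\ge2$ and every $k$ above an absolute constant, the two measures are within $C(\ln k)^6/\sqrt k$ in total variation. The bound does not depend on $N$. Thus the algorithm samples the flat measure asymptotically as soon as $k\to\infty$, however slowly. The case $k=N^2$ gives the uniform distribution on the convex body of all bistochastic maps. We also find the volume of this body up to a factor $1+o(1)$ as $N\to\infty$.

## 1 Introduction

A quantum *stochastic* map acts on matrices of size $N$ as $\Phi(y)=\sum_{\alpha=1}^kK_\alpha yK_\alpha^\dagger$, where $\sum_\alpha K_\alpha^\dagger K_\alpha=1$. It is called *bistochastic*, or a unital channel, if also $\sum_\alpha K_\alpha K_\alpha^\dagger=1$. These maps form a convex body of dimension $(N^2-1)^2$, the quantum counterpart of the Birkhoff polytope. Maps with a bounded number of Kraus operators form a subset which is in general not convex.

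Random stochastic maps are easy to obtain: a single normalization of $k$ Gaussian matrices produces the flat measure exactly [2, 3]. The resulting map is not unital, and its deviation from unitality is described in [4]. To enforce both conditions one can normalize on the two sides in turn. This is Gurvits' operator version [6] of the Sinkhorn algorithm [5]. It was proposed as a generator of random bistochastic maps by Audenaert and Scheel [7] and by Cappellini, Sommers, Bruzda and Życzkowski [1]. Its convergence has been analyzed in detail [6, 8], but we know of no published total variation estimate for the law of its output.

For classical matrices that law was computed in [1]. Its density contains a determinant and an integral over the scaling factors. The same paper argued that the law is nearly flat for large $N$, and compared the resulting volume estimate with the formula of Canfield and McKay [10]. Limit theorems for Sinkhorn-scaled random matrices appear in [9]. On the quantum side, volume radii of sets of maps were estimated in [11], and qubit channels were treated in [12]. The Gaussian approximation of volumes [13] was extended to certain spectrahedra in [14].

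Our aim is to show that the quantum algorithm is nearly flat, uniformly in the dimension. A count of parameters does not suggest this. For fixed $k$ the constraints remove a fixed fraction of the degrees of freedom, and the determinant in the density is at most $e^{1-N^2/k}$. The result comes from a cancellation: to leading order in $1/N$, every contribution to the gradient of the log-density is parallel to $K$, and hence normal to the set of bistochastic tuples.

Section 2 describes the algorithm. In Section 3 we state the main theorem, derive the analogue of the density formula of [1], and estimate moments of the flat measure. Section 4 proves the cancellation and the theorem, and Section 5 gives the volume. An integral representation of the flat measure is derived in Appendix A, and the scaling factors are analyzed in Appendix B.

## 2 How is a bistochastic map generated?

### 2.1 The algorithm

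Write $\tau=\frac1N\mathrm{Tr}$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$. Tuples $X=(X_1,\dots,X_k)$ form a real Euclidean space with $\|X\|_2^2=\sum_\alpha\|X_\alpha\|_2^2$, and matrices multiply tuples componentwise. Put
$$\Phi_X(y)=\sum_\alpha X_\alpha yX_\alpha^\dagger,\qquad \Phi_X^*(y)=\sum_\alpha X_\alpha^\dagger yX_\alpha,\qquad \Psi_X=\Phi_X-\tau(\cdot)1 .$$
Let $\mathcal M=\{K:\Phi_K(1)=\Phi_K^*(1)=1\}$. For $K\in\mathcal M$ we drop the subscript, and $\|\Psi\|$ denotes the norm of $\Psi$ on the Hilbert–Schmidt space. A function or measure is *invariant* if it is unchanged by $X\mapsto UXU'$ for all unitary $U,U'$.

Throughout,
$$n=kN,\qquad \varepsilon=k^{-1/2},\qquad R=\ln^2k,\qquad \theta=\varepsilon\ln^3k .$$
The letters $c,C$ denote positive absolute constants, and $k$ exceeds a large absolute constant $k_0$. Let $\gamma$ be the Gaussian measure with density proportional to $e^{-n\|X\|_2^2}$.

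> **Algorithm 1 (left/right normalization)**
>
> 1) draw $X$ from $\gamma$;
>
> 2) replace $X$ by $\Phi_X(1)^{-1/2}X$;
>
> 3) replace $X$ by $X\,\Phi_X^*(1)^{-1/2}$;
>
> 4) repeat 2) and 3), and output the limit.

Let $\mu$ be the law of the output. Non-convergence counts as a separate outcome.

### 2.2 Coordinates adapted to the algorithm

The gradients of the constraints at $K\in\mathcal M$ span the vectors $hK+Kh'$ with $h,h'$ Hermitian. If $h_0,h_0'$ are the traceless parts of $h,h'$, then
$$\|hK+Kh'\|_2^2=\|h_0\|_2^2+\|h_0'\|_2^2+2\,\mathrm{Tr}\,h_0\Psi(h_0')+N\big(\tau(h)+\tau(h')\big)^2. \tag{1}$$
Modulo $(h,h')=(1,-1)$, the determinant of this form is a constant times $\det(1-\Psi^*\Psi)$. Call $K$ *regular* if $\|\Psi\|<1$. Regular points form a manifold, whose surface measure is denoted by $dK$.

**Lemma 1.** *The map $(K,a,b)\mapsto X=a^{1/2}Kb^{1/2}$, defined for regular $K$ and $a,b>0$ with $\tau(b)=1$, is a diffeomorphism onto an open set, and*
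$$dX=\mathrm{const}\cdot\det(1-\Psi^*\Psi)^{1/2}\,(\det a\,\det b)^{n-N}\,dK\,da\,db. \tag{2}$$
*If $\|\Psi\|\le\frac1{10}$ and $\|b-1\|\le\frac1{10}$, the iteration started at $X$ converges geometrically to $UKU'$ for some unitaries $U,U'$.*

*Proof.* Injectivity follows from the argument of Kempf and Ness [15]. Suppose $gKg'\in\mathcal M$, and write $g^\dagger g=e^h$ and $g'g'^\dagger=e^{h'}$. The convex function $t\mapsto\|e^{th/2}Ke^{th'/2}\|_2^2$ has derivative $\mathrm{Tr}(h+h')$ at both $t=0$ and $t=1$. Its second derivative at $0$, which is (1), therefore vanishes. Hence $h=-h'$ is scalar, and the condition $\tau(b)=1$ removes this freedom.

Differentiation gives
$$a^{-1/2}\,\delta X\,b^{-1/2}=\delta K+(eK+Ke')+\tfrac12(hK+Kh'), \tag{3}$$
where $e,e'$ are anti-Hermitian, $h=a^{-1/2}\delta a\,a^{-1/2}$ and $h'=b^{-1/2}\delta b\,b^{-1/2}$. The first two terms are tangent to $\mathcal M$ and the last is normal. The outer multiplications contribute $(\det a\det b)^n$ to the Jacobian, and the passage to $(h,h')$ contributes $(\det a\det b)^{-N}$. The remaining factor in (2) comes from (1).

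The iterates have the form $gKg'$, where $g^\dagger g$ and $g'g'^\dagger$ run through
$$B_0=b,\qquad A_j=\Phi(B_j)^{-1},\qquad B_{j+1}=\Phi^*(A_j)^{-1}.$$
The intervals spanned by the spectra of the $B_j$ are nested. In each round the Hilbert–Schmidt distance of $B_j$ from the scalars is multiplied by at most $10^{-2}(11/9)^2$. So $A_j$ and $B_j$ converge geometrically to reciprocal scalars. The normalizing factors then tend to $1$ geometrically, which proves the last claim. ∎

## 3 Probability measures on bistochastic maps

### 3.1 The flat measure

The *flat measure* $\nu$ is Lebesgue measure conditioned on the two constraints. Precisely, it is the weak limit, as $t\downarrow0$, of $\gamma$ conditioned on
$$\|\Phi_X(1)-1\|_2+\|\Phi_X^*(1)-1\|_2<t .$$
The limit exists by Appendix A. For $k=N^2$ the Choi matrix $D=\sum_\alpha|X_\alpha\rangle\rangle\langle\langle X_\alpha|$ has density proportional to $e^{-n\mathrm{Tr}D}$ under $\gamma$. In that case $\nu$ induces the uniform measure on the convex body of all bistochastic maps.

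**Theorem 2.** *There are absolute constants $C,k_0$ such that, for all $N\ge2$ and $k\ge k_0$,*
$$d_{TV}(\mu,\nu)\le C\,\frac{\ln^6k}{\sqrt k}.$$
*Moreover, $X\sim\gamma$ and $K\sim\nu$ can be coupled so that, with probability at least $1-C\ln^6k/\sqrt k$, one has $X=a^{1/2}Kb^{1/2}$ with $\|a-1\|,\|b-1\|\le k^{-1/5}$.*

### 3.2 The density induced by Gaussian matrices

By the coarea formula and (1), on regular points $d\nu=\mathrm{const}\cdot\det(1-\Psi^*\Psi)^{-1/2}dK$. Write $a=1+u$ and $b=1+v$, and restrict to the convex set of Hermitian pairs
$$\mathcal U=\{(u,v):\ \tau(v)=0,\ \|u\|,\|v\|\le\tfrac1{10}\}.$$
Define
$$S_K(u,v)=\mathrm{Tr}\Big[u+v-\big(1-\tfrac1k\big)\big(\ln(1+u)+\ln(1+v)\big)+u\Psi(v)\Big],$$
and let $Q_K$ be the probability measure on $\mathcal U$ proportional to $e^{-nS_K}$. Since $\|X\|_2^2=\mathrm{Tr}\,a\Phi(b)$, formula (2) gives, in this part of the chart,
$$d\gamma=w(K)\,d\nu(K)\,dQ_K(u,v),\qquad w(K)=\mathrm{const}\cdot\det(1-\Psi^*\Psi)\int_{\mathcal U}e^{-nS_K}. \tag{4}$$
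This is the quantum form of the density formula of [1]. We must show that $w$ is nearly constant on most of $\mathcal M$.

### 3.3 The flat measure as a superposition of Gaussian ensembles

For a complex array $s=(s_{ij})$, let $\langle\cdot\rangle_s$ be the Wick functional whose only non-zero contractions are $\langle X_{\alpha,ij}\overline{X_{\alpha,ij}}\rangle_s=s_{ij}/n$.

For a power series in one or several variables put $|\varphi|_R=\sum_m|\varphi_m|R^{|m|}$. This norm is submultiplicative. Let $\sigma$ be the semicircle law on $[-2,2]$. For $(x,y)$ in the cube $\mathcal Q=[-R/2,R/2]^{2N}$, set $\omega_x=\sum_i\delta_{x_i}-N\sigma$, define $\omega_y$ likewise, and let
$$\Lambda=\sum_{m\ge1}mR^{-m}\big(|\omega_x(t^m)|+|\omega_y(t^m)|\big).$$

**Proposition 3.** *There are a complex measure $\varpi$ on $\mathbb R^{2N}$ and functions $s_{ij}$ with $|s_{ij}|\le2$ such that*
$$\int P\,d\nu=\int\langle P\rangle_s\,d\varpi$$
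*for every invariant polynomial $P$ in $X,\bar X$. On $\mathcal Q$ one has $s_{ij}=s(x_i,y_j)$, for a series $s$ depending only on $k$, with $|s-1|_R\le C\varepsilon R$. Furthermore,*
$$|\varpi|(\mathcal Q^c)\le e^{-cNR},\qquad\int_{\mathcal Q}(1+\Lambda^2)\,d|\varpi|\le C,\qquad\Big|\int_{\mathcal Q}\omega_x(\varphi)\,d\varpi\Big|\le\frac{C|\varphi|_R}N, \tag{5}$$
*and the last bound also holds for $\omega_y$.*

The proof is in Appendix A. The essential point is that the total variation of $\varpi$ stays bounded as $N$ grows.

### 3.4 Moments

Let $\xi_p$ be jointly Gaussian, centered Hermitian matrices, independent of $K\sim\nu$, with
$$\mathbb E\,\mathrm{Tr}(h\xi_p)\,\mathrm{Tr}(h'\xi_{p'})=r_{pp'}\,\mathrm{Tr}(hh')/n,\qquad|r_{pp'}|\le1 .$$
Each $\xi_p$ is labelled *left* or *right*, and matrices with different labels are independent. Left and right *terms* are generated by these rules:

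- $\xi_p$ is a term of its own side, and $1$ is a term of both sides;
- a product of terms of one side is a term of that side;
- $\Psi$ sends right terms to left terms, and $\Psi^*$ sends left terms to right terms;
- for any term $Y$, the matrix $\tau(Y)1$ is a term of both sides.

The *degree* of a term is the number of symbols $\xi,\Psi,\Psi^*$ in it. The adjoint of a term is a term of the same degree.

**Lemma 4.** *Fix $C_1$, and let $k_0$ be large in terms of $C_1$. For each term $Y$ of degree $m\le C_1N$ there is a number $\tau_\infty(Y)$, independent of $N$, such that*
$$|\mathbb E\,\tau(Y)|\le\theta^m,\qquad|\mathbb E\,\tau(Y)-\tau_\infty(Y)|\le\theta^m/N^2 .$$

*Proof.* Assume $m\ge1$. After averaging over the $\xi_p$, the trace $\tau(Y)$ is an invariant polynomial, so Proposition 3 applies. Each of the $m'$ symbols $\Psi,\Psi^*$ contributes a factor
$$\sum_\alpha X_{\alpha,ij}\overline{X_{\alpha,i'j'}}-\delta_{ii'}\delta_{jj'}/N .$$
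Wick's rule gives a sum over diagrams. A diagram consists of a pairing of the $\xi$'s and a permutation $\pi$ of these $m'$ factors. If $\#\pi$ is the number of cycles, its value is
$$\Big(\prod r_{pp'}\Big)\,\varepsilon^{m-m'}\,k^{\#\pi-m'}\,N^{-2g}\,\Sigma .$$
Here $\Sigma$ is an average, over the free matrix indices, of a product of $m'$ factors. A fixed point of $\pi$ gives a factor $s_{ij}-1$, and any other point gives $s_{ij}$. By Euler's formula $g$ is a non-negative integer. It vanishes exactly when all contractions stay within single traces and do not cross.

If $\pi$ has $f$ fixed points, then $k^{\#\pi-m'}\le\varepsilon^{m'-f}$. Also $\sum_{\rm diagrams}N^{-2g}\le C^m$. Indeed, this sum is the Gaussian expectation of the same expression with $k=1$, with $\Phi$ in place of $\Psi$, and with one GUE matrix for each side. It is bounded by a moment of order $2m\le2C_1N$ of the operator norms.

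On $\mathcal Q$, the average $\Sigma$ is the integral of a series of norm at most $2^m(C\varepsilon R)^f$ in at most $2m$ variables. Each variable is integrated against $\sigma+\omega_x/N$ or $\sigma+\omega_y/N$. As functionals on series, these measures and $\sigma$ have norm at most $1$, while $\omega_x,\omega_y$ have norm at most $\Lambda$.

Telescoping twice writes $\Sigma$ as its value at $\sigma$, plus terms linear in $\omega/N$, plus a remainder. The remainder is at most $Cm^2\Lambda^2/N^2$ times the norm of the series. By (5), the linear terms and the remainder both integrate to $O(m^2/N^2)$ times that norm.

Define $\tau_\infty(Y)$ as the sum of the diagrams with $g=0$, evaluated at $\sigma$. It is at most $(C\varepsilon R)^m$ in modulus. The total error is at most $m^2(C\varepsilon R)^m/N^2+C^me^{-cNR}$. Both claims follow, because $\theta=\varepsilon R\ln k$, $R=\ln^2k$ and $m\le C_1N$. ∎

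From now on $q$ is the least even integer above $A\ln N$, where $A$ is a large absolute constant. All degrees used below are $O(q^2)$, hence at most $C_1N$ for a suitable $C_1$. A quantity is *negligible* if it is bounded by an arbitrarily high fixed power of $(kN)^{-1}$, once $A$ and then $k_0$ are chosen large.

For a left matrix $\xi$ with $r=1$, the trace of the superoperator $(\Psi\Psi^*)^q$ equals $nN\,\mathbb E_\xi\,\tau\big(\xi\,(\Psi\Psi^*)^q(\xi)\big)$. Hence
$$\mathbb E\|\Psi\|^{2q}\le nN\theta^{2q+2}, \tag{6}$$
and the event $\|\Psi\|>\sqrt\theta$ has negligible probability.

## 4 Flatness of the induced measure for an arbitrary $N$

### 4.1 The cancellation

**Proposition 5.** *Let $Y$ be a left term and $Z$ a right term, of total degree $m$, with $2m+1\le C_1N$. Then there is $\lambda\in\mathbb C$ such that*
$$\int\big\|\mathbb E_\xi[YKZ]-\lambda K\big\|_2^2\,d\nu\le C\theta^{2m}/N .$$

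*Proof.* Put $\Xi=\mathbb E_\xi[YKZ]$. We first keep $k$ and the terms fixed, let $N\to\infty$, and show that
$$N^{-1}\,\mathbb E\|\Xi-\lambda K\|_2^2\to0\quad\text{for some }\lambda. \tag{7}$$

Let $W$ be a word of even length, alternating between letters $K_\alpha$ and $K_\beta^\dagger$. Apply Proposition 3 and Wick's rule to $\tau(W)$ and to $\tau(W)\tau(W^\dagger)$. The second expectation factorizes in the limit. Therefore, in probability,
$$\tau(W)\to\sum_\rho\kappa_\rho\,\delta_\rho(W). \tag{8}$$
The sum runs over non-crossing pairings of the letters. The factor $\delta_\rho(W)$ is $1$ if paired letters have equal Kraus indices and $0$ otherwise. The numbers $\kappa_\rho$ do not depend on these indices. Since $\|K_\alpha\|\le1$, all words are bounded.

In $YK_\alpha Z$ expand each $\Psi$ as $\Phi-\tau$, and likewise each $\Psi^*$. Every summand is a string of letters multiplied by some normalized traces. Up to $O(N^{-2})$, the $\xi$'s pair without crossings, separately in the string and in each trace. By (8) the traces then tend to constants, so only the string matters.

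Write the string on a horizontal line, and draw the following curves.

1. Above the line, join the two letters produced by each $\Phi$ or $\Phi^*$. These arcs do not cross, and none passes over the central letter $K_\alpha$. Draw a ray upwards from that letter.
2. Below the line, draw the pairing of the $\xi$'s. The letters adjacent to each bounded region form a normalized trace. The letters adjacent to the unbounded region form a remaining word $KK^\dagger\cdots K$. All these words alternate, because paired $\xi$'s belong to the same side.
3. Replace each trace by (8), and draw the pairing $\rho$ inside its region.

The Kraus indices are now carried by disjoint curves that avoid the unbounded lower region. Each closed curve gives a factor $k$. The other curves join one letter of the remaining word to the ray, and pair the rest without crossings and without enclosing that letter.

If the word has more than one letter, two adjacent letters are therefore paired. They can be erased, since
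$$\sum_\beta K_\beta K_\beta^\dagger=\sum_\beta K_\beta^\dagger K_\beta=1 .$$
Repeating this leaves $K_\alpha$, and proves (7). The calculus of non-crossing pairings used here is familiar from the free unitary quantum group [19].

We now make (7) quantitative. Let $Y',Z'$ be copies of $Y,Z$ with independent $\xi$'s and the same $K$. Then
$$N^{-1}\mathbb E\|\Xi-\lambda K\|_2^2=\mathbb E\,\tau\big(Y'^\dagger Y\,\Phi(ZZ'^\dagger)\big)-2\,\mathrm{Re}\,\bar\lambda\,\mathbb E\,\tau\big(Y\Phi(Z)\big)+|\lambda|^2 .$$
By (7), $\lambda=\lim\mathbb E\,\tau(Y\Phi(Z))$. Write $\Phi=\Psi+\tau$ and apply Lemma 4. It gives $|\lambda|\le2\theta^m$, and shows that the right side differs from its limit by at most $C\theta^{2m}/N^2$. That limit is zero. ∎

### 4.2 The gradient of the density

In Appendix B we expand the scaling factors in terms, and deduce the following from Proposition 5.

**Lemma 6.** *Under $d\nu\,dQ_K$, the event $\max(\|\Psi\|,\|u\|,\|v\|)>3\sqrt\theta$ has negligible probability. Moreover,*
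$$\int_{\|\Psi\|\le1/10}\ \inf_{\lambda\in\mathbb C}\Big\|\int uKv\,dQ_K-\lambda K\Big\|_2\,d\nu\le C\theta^2/\sqrt N .$$

Let $\Pi$ be the orthogonal projection onto the tangent space of $\mathcal M$. For Hermitian $y,z$, the gradient of $K\mapsto\mathrm{Tr}\,y\Phi_K(z)$ is $2yKz$. Expand the logarithm of the determinant in (4), and represent superoperator traces as in (6). This gives
$$\nabla\ln w=-2n\,\Pi\Big(\int uKv\,dQ_K+2\sum_{j\ge0}\mathbb E_\xi\big[\xi KZ_j\big]\Big),\qquad Z_j=(\Psi^*\Psi)^j\Psi^*(\xi).$$
The vector $K$ is normal to $\mathcal M$. The tangent vector $iK$ is orthogonal to $\nabla\ln w$, because $w$ is invariant. So $\|\nabla\ln w\|_2$ is at most $2n$ times the distance of the bracket from $\mathbb CK$.

On the set $\|\Psi\|\le\frac1{10}$, the summands with $j>q$ contribute a negligible amount on average, by (6). Proposition 5, with $m=2j+3$, handles the others. Together with Lemma 6 this yields
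$$\int_{\|\Psi\|\le1/10}\|\nabla\ln w\|_2\,d\nu\le Cn\theta^2/\sqrt N. \tag{9}$$

### 4.3 Proof of Theorem 2

Choose a Lipschitz function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,\frac1{20}]$ and to $0$ beyond $\frac1{10}$. Put $\chi=\chi_0(\|\Psi\|)\chi_0(\|u\|)\chi_0(\|v\|)$. Define $F(X)=\chi/w(K)$ in the chart of Lemma 1, and $F=0$ elsewhere. This is an invariant, compactly supported Lipschitz function.

By (4), $F\,d\gamma=\chi\,d\nu\,dQ_K$. By Lemma 6, $1-\int F\,d\gamma$ is negligible.

On the support of $\chi$, equations (1) and (3) give $\|\delta u\|_2+\|\delta v\|_2\le C\|\delta X\|_2$. They give the same bound for $\delta K$ modulo the directions $eK+Ke'$, along which $w$ and $\|\Psi\|$ are constant. The function $\|\Psi\|$ is $2\sqrt N$-Lipschitz on $\mathcal M$. So the derivative of $\chi$ has a negligible integral, by Lemma 6, and (9) implies
$$\int\|\nabla F\|_2\,d\gamma\le Cn\theta^2/\sqrt N .$$
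The Gaussian $L^1$ Poincaré inequality [21] states that $\int|F-\int F\,d\gamma|\,d\gamma\le Cn^{-1/2}\int\|\nabla F\|_2\,d\gamma$. Since $n=kN$, the dimension cancels:
$$\int|F-1|\,d\gamma\le C\sqrt k\,\theta^2=C\,\frac{\ln^6k}{\sqrt k}. \tag{10}$$

Now run the algorithm with input $F\,d\gamma$. By Lemma 1 the output lies on the unitary orbit of $K$. The output and $K$ both have invariant laws, so these laws coincide. The law of $K$ is $(\int\chi\,dQ_K)\,d\nu$, which differs negligibly from $\nu$. With (10), this proves the first claim.

For the second, draw $(K,u,v)$ from $d\nu\,dQ_K$. The law of $(1+u)^{1/2}K(1+v)^{1/2}$ dominates $F\,d\gamma$, so by (10) it is close to $\gamma$ in total variation. Take a maximal coupling, and use Lemma 6 together with $3\sqrt\theta\le k^{-1/5}$. ∎

## 5 The volume of the set of bistochastic maps

Under $\gamma$, the pair $(\Phi_X(1),\Phi_X^*(1))$ lies in the space of Hermitian pairs with equal traces, of dimension $2N^2-1$. Let $p$ be its density at $(1,1)$. Let $p_G$ be the corresponding value for the Gaussian law with the same mean and covariance.

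**Theorem 7.** *There are real numbers $f_k=(1+o(1))/(6k)$ such that, uniformly for $N\ge2$ and $k\ge k_0$,*
$$p=p_G\,e^{N^2f_k}\big(1+O(\ln^6k/\sqrt k)\big). \tag{11}$$
*Put $M=N^2$. As $N\to\infty$, the Hilbert–Schmidt volume of the set of Choi matrices of bistochastic maps, normalized by $\mathrm{Tr}D=N$, is*
$$(2\pi)^{M(M-1)/2}\Big(\prod_{j=1}^{M-1}j!\Big)\Big(\frac e{N^3}\Big)^{M^2}\Big(\frac{M^2}{2\pi}\Big)^{M-1/2}e^{1/6+o(1)}. \tag{12}$$

*Proof.* Formula (11) is obtained in Appendix A. Take $k=M$, so that $n=N^3$. On the bistochastic body the density of $D$ has the constant value
$$n^{M^2}e^{-M^2}\Big/\Big[(2\pi)^{M(M-1)/2}\prod_{j<M}j!\Big].$$
The constraints fix the orthogonal projection of $D$ onto a subspace of dimension $2M-1$. This projection has covariance $k/n^2=M^{-2}$ times the identity. By (11), its density at the mean is $(M^2/2\pi)^{M-1/2}e^{1/6+o(1)}$. The volume is the quotient of the second density by the first. ∎

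The correction to the Gaussian approximation is thus $e^{1/6}$. For the Birkhoff polytope it is $e^{1/3}$ [10].

## 6 Concluding remarks

Alternating normalization of Gaussian Kraus operators gives nearly flat bistochastic maps, with an error controlled by $k$ alone. The coupling in Theorem 2 also transfers information from Gaussian matrices to the flat ensemble. For instance, on its good event every eigenvalue of the Choi matrix agrees with the corresponding Wishart eigenvalue up to a factor $1+O(k^{-1/5})$. By (6), flat random maps are also quantum expanders: for fixed $k\ge k_0$, one has $\|\Psi\|\le2\ln^3k/\sqrt k$ with probability tending to one as $N\to\infty$.

The constant $k_0$ has not been computed, and nothing is claimed for small $k$. We do not claim that the rate in Theorem 2 is optimal, or that the distance tends to zero when $k$ is fixed and $N$ grows.

## Appendix A

Here we prove Proposition 3 and formula (11). The change of variables follows the method of Shcherbina [16], used here along a complex contour. For log-gases with complex potentials see also [17].

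**Fourier representation.** Put
$$V(t)=k\big[\ln(1+i\varepsilon t)-i\varepsilon t\big],\qquad W(t)=k\ln(1+t^2/k),\qquad g(t)=\varepsilon^{-1}\arctan\varepsilon t .$$
Let $h,h'$ be Hermitian with eigenvalues $x_i,y_j$. For an invariant polynomial $P$, Gaussian integration gives
$$\int P\,e^{-i\varepsilon n\mathrm{Tr}[h(\Phi_X(1)-1)+h'(\Phi_X^*(1)-1)]}d\gamma=e^{-\sum_{ij}V(x_i+y_j)}\langle P\rangle_s,\qquad s_{ij}=\frac1{1+i\varepsilon(x_i+y_j)} .$$
Fourier inversion integrates this over $(h,h')$ modulo the shifts $(h+t,h'-t)$. To fix the shift, define
$$G=\sum_ig(x_i)-\sum_jg(y_j),\qquad J=\sum_ig'(x_i)+\sum_jg'(y_j).$$
Along every line of shifts, $\int Je^{-G^2/2}dt$ equals the constant $\int_{|z|<\pi N\sqrt k}e^{-z^2/2}dz$. Hence the image of $P\,d\gamma$ has density at $(1,1)$ proportional to $\int_{\mathbb R^{2N}}I\,\langle P\rangle_s$, where
$$I=\Delta(x)^2\Delta(y)^2\,J\,e^{-\sum_{ij}V(x_i+y_j)-G^2/2}$$
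and $\Delta$ is the Vandermonde determinant.

We show below that this integral converges absolutely and that $\int I\ne0$. The densities are then continuous, so the conditional moments in Section 3.1 converge. Non-invariant polynomials are first averaged over the unitary groups. Thus $\nu$ exists, and $\int P\,d\nu=\int I\langle P\rangle_s\big/\int I$.

**A global bound.** Let $I^*$ be the supremum of $|I|$ over complex displacements of modulus at most $1$ in each coordinate. Put $H=\frac1N\big(\sum g(x_i)^2+\sum g(y_j)^2\big)$. We claim that for $L\ge0$,
$$\int_{H\ge L}I^*\le\sqrt k\,e^{(C-cL)N^2}. \tag{13}$$
For real $t,t'$ and complex $|z|\le2$ we have
$$cW(t)-C\le\mathrm{Re}\,V(t+z)\le CW(t)+C,$$
$$W(t+t')\le2W(t)+2W(t'),\qquad|g(t)-g(t')|^2\le CW(t-t').$$
Let $E=N^{-2}\sum_{ij}W(x_i+y_j)$. Choose $j_0$ minimizing $\sum_iW(x_i+y_{j_0})$, and set $t=-y_{j_0}$. The $2N$ numbers $z_l\in\{x_i-t,\ y_j+t\}$ satisfy $\sum_lW(z_l)\le5NE$. Hence $G/N=2g(t)+O(\sqrt E)$, and $H\le C(E+G^2/N^2)$. It follows that
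$$I^*\le C^{N^2}\,J\,e^{-cN^2H}\prod_l(1+|z_l|)^{2N}e^{-cNW(z_l)} .$$
Bound $H$ below by $L$ and integrate over $t$, using $\int J\,dt=2\pi N\sqrt k$. Each remaining integral is at most $C^N$. Summing over $j_0$ proves (13).

**The contour.** Write $U(t)=V(t)-t^2/2=-i\varepsilon t^3/3-\varepsilon^2t^4/4+\cdots$, and let $\partial\psi(x,y)=\frac{\psi(x)-\psi(y)}{x-y}$. We seek $\zeta(x)=x+\eta(x)$ such that
$$\int\Big[2\ln\partial\zeta(x,y)-V(\zeta(x)+\zeta(y))+\tfrac12(x+y)^2\Big]d\sigma(y)=f \tag{14}$$
for a constant $f$. This is equivalent to
$$\eta(x)+\sigma(\eta)=\frac{\mathcal F(x)-\mathcal F(0)}x,$$
$$\mathcal F(x)=\int\Big[2\ln(1+\partial\eta(x,y))-\tfrac12(\eta(x)+\eta(y))^2-U(\zeta(x)+\zeta(y))\Big]d\sigma(y).$$
On the ball $|\eta|_{2R}\le1$, the map $\eta\mapsto\mathcal F$ is $C$-Lipschitz, and its value at $\eta=0$ has norm $O(\varepsilon R^3)$. Division by $x$ gains a factor $(2R)^{-1}$, and $\eta\mapsto\eta+\sigma(\eta)$ has a bounded inverse. The contraction principle gives a solution depending only on $k$, with $|\eta|_{2R}\le C\varepsilon R^2$.

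Keep $\eta$ on $[-R/2,R/2]$, and extend it continuously by constants to the real line. By (13) and Cauchy's theorem, every variable may be moved to the contour $\zeta(\mathbb R)$. Let $\tilde I(x,y)$ be the new integrand, including the factors $\zeta'$, and define
$$d\varpi=\tilde I\,dx\,dy\Big/\!\int\tilde I,\qquad s(x,y)=\big[1+i\varepsilon(\zeta(x)+\zeta(y))\big]^{-1}.$$
The bounds on $s$ in Proposition 3 are immediate.

**Inside the cube.** Let
$$I_0=2N\,\Delta(x)^2\Delta(y)^2\exp\Big[-\tfrac12\sum_{ij}(x_i+y_j)^2-\tfrac12\Big(\sum x_i-\sum y_j\Big)^2\Big].$$
This is the integrand that computes $p_G$. It describes two independent GUE spectra, each weighted by $e^{-(\sum x_i)^2/2}$. Its normalized density is at most twice that of two independent GUE spectra.

With $\tilde g=g\circ\zeta$, define
$$A_1(x,y)=\ln\partial\zeta(x,y)-\tfrac12\big(\tilde g(x)\tilde g(y)-xy\big),$$
$$A_2(x,y)=-V(\zeta(x)+\zeta(y))+\tfrac12(x+y)^2+\tilde g(x)\tilde g(y)-xy .$$
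Both have $|\cdot|_R$ norm at most $\delta=C\varepsilon R^3$. On $\mathcal Q$,
$$\frac{\tilde I}{I_0}=\frac J{2N}\exp\sum_{i,j}\big[A_1(x_i,x_j)+A_1(y_i,y_j)+A_2(x_i,y_j)\big].$$
The diagonal terms supply the factors $\zeta'$, and $J/2N=1+O(\delta)$. Substitute $\sum\delta_{x_i}=N\sigma+\omega_x$, and likewise for $y$. The linear terms vanish by (14), so
$$\frac{\tilde I}{I_0}=\frac J{2N}\,e^{N^2f+B},\qquad B=\omega_x^{\otimes2}(A_1)+\omega_y^{\otimes2}(A_1)+(\omega_x\otimes\omega_y)(A_2),\qquad|B|\le3\delta\Lambda^2. \tag{15}$$

We use three standard facts about the GUE.

- A linear statistic $\sum\varphi(x_i)$ is subgaussian about its mean, with parameter $O(\mathrm{Lip}\,\varphi)$.
- The mean spectral distribution is within $C/N$ of $\sigma$ in Kolmogorov distance [20].
- An eigenvalue exceeds $R/4$ in modulus with probability at most $e^{-cNR^2}$.

Apply the first two to $(t/R)^m$, extended by constants outside $[-R/2,R/2]$. Its Lipschitz constant and total variation are $O(m2^{-m})$. Summing over $m$ gives $\mathbb E\,1_{\mathcal Q}e^{c\Lambda^2}\le C$. Therefore
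$$\int_{\mathcal Q}\tilde I=(1+O(\delta))\,e^{N^2f}\!\int I_0,\qquad\int_{\mathcal Q}(1+\Lambda^2)|\tilde I|\le C\,|e^{N^2f}|\!\int I_0. \tag{16}$$
Since $f=O(\delta)$, the GUE normalization gives $|e^{N^2f}|\int I_0\ge e^{-CN^2}$.

**Outside the cube.** By (13), the region $H>R$ contributes a fraction at most $e^{-cN^2R}$. Let $M_l$ be the integral of $|\tilde I|$ over configurations with $H\le R$ and exactly $l$ coordinates outside $[-R/2,R/2]$.

Let $l\ge1$, and suppose the coordinate of largest modulus is $x_1$, with $r=|x_1|$. Then $W(r)\ge cR^2$. Replace $x_1$ by $t\in[-1,1]$, which decreases $H$. The factors of $|\tilde I|$ compare as follows.

- At least half of the $y_j$ satisfy $|y_j|\le2\sqrt R$. So the potential terms containing $x_1$ have real part at least $cNW(r)$.
- After the replacement their real part is at most $CN+C\sum_jW(y_j)\le CNR+CN(R/k)W(r)$. Here we used that at most $CNR/k$ of the $|y_j|$ exceed $\sqrt k$.
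- The term $G^2/2$ changes by at most $CN\sqrt{RW(r)}$. The factors $J$ and $\zeta'$ change by bounded ratios.
- The Vandermonde factors containing $x_1$ are at most $(3r)^{2N}$. After the replacement their average over $t$ is at least $C^{-N}$, by Jensen's inequality.

Consequently
$$M_l\le4N\,M_{l-1}\int_{R/2}^\infty(Cr)^{2N}e^{-cNW(r)}dr\le e^{-cNR^2}M_{l-1}.$$
With (16), this proves $\int I\ne0$ and the first two bounds in (5). Taking moduli, it also proves (11) with $f_k=\mathrm{Re}\,f$.

**The mean fluctuation.** Put $\ell(\varphi)=\int_{\mathcal Q}\omega_x(\varphi)\,d\varpi$. By symmetry, $\omega_y$ gives the same functional. For a series $\psi$, integrate the divergence $\sum_i\frac{\partial}{\partial x_i}\big(\psi(x_i)\tilde I\big)$ over $\mathcal Q$. Cut $\psi$ off smoothly between $R/4$ and $R/2$ to remove the boundary terms. The cutoff causes a relative error $O(e^{-cNR^2}|\psi|_R)$.

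Use the form (15) of $\tilde I$. The terms of order $N^2$ cancel by the identity $\sigma^{\otimes2}(\partial\psi)=\sigma(x\psi)$. The terms quadratic in $\omega$, and the derivative of $J$, are bounded by (16). The terms of order $N$ then give
$$\ell\big(x(\psi+\sigma(\psi))-\mathcal T\psi\big)=O(R|\psi|_R/N),$$
$$\mathcal T\psi(x)=\int\Big[2\,\partial\psi(x,t)+\psi(t)\,\frac{d}{dt}(2A_1+A_2)(t,x)\Big]d\sigma(t).$$
The operator $\mathcal T$ has norm $O(1)$. A Neumann series shows that every $\varphi$ equals $x(\psi+\sigma(\psi))-\mathcal T\psi$ up to a constant, with $|\psi|_R\le C|\varphi|_R/R$. Since $\ell$ vanishes on constants, the last bound in (5) follows.

**The value of $f$.** To first order, (14) gives $\eta=i\varepsilon\eta_1+O(\varepsilon^2R^C)$ with $\eta_1=(x^2+2)/3$. Integrate (14) against $\sigma$. The terms linear in $\eta$ that do not involve $U$ cancel by the identity above. Writing $e_1=\eta_1(x)+\eta_1(y)$, we obtain
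$$\frac f{\varepsilon^2}=\sigma^{\otimes2}\Big[\frac{(x+y)^4}4-(x+y)^2e_1+(\partial\eta_1)^2+\frac{e_1^2}2\Big]+O(\varepsilon R^C)=\frac52-\frac{14}3+\frac29+\frac{19}9+o(1).$$
Thus $kf_k\to1/6$. ∎

## Appendix B

Here we prove Lemma 6 by sampling $Q_K$ with a diffusion, in the spirit of [18].

Let $\|\Psi\|\le\frac1{10}$ and put $\phi(t)=(t^2-1/k)/(1+t)$. Then $-\nabla S_K=-(u,v)+\mathcal N(u,v)$, where
$$\mathcal N(u,v)=\big(\phi(u)-\Psi(v),\ \ \phi(v)-\tau(\phi(v))-\Psi^*(u)\big).$$
On $\mathcal U$ the map $\mathcal N$ is $\frac12$-Lipschitz in Hilbert–Schmidt norm.

Consider the diffusion with drift $-\nabla S_K$ and noise $\sqrt{2/n}$ times a standard Brownian motion, normally reflected in the convex set $\mathcal U$ [22]. It preserves $Q_K$. Two copies driven by the same noise approach each other at least as fast as $e^{-t/2}$. At time $T=A\ln(kN)$, the copy started at $0$ is therefore negligibly close to a stationary copy.

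Until it reaches the boundary, the copy started at $0$ solves
$$(u,v)(t)=\big(\xi(t),\ \xi'(t)-\tau(\xi'(t))\big)+\int_0^te^{-(t-t')}\mathcal N(u,v)(t')\,dt'. \tag{17}$$
Here $\xi,\xi'$ are independent Ornstein–Uhlenbeck processes. They form left and right families in the sense of Section 3.4.

**Expansion in terms.** In (17), multiply each of $\xi,\xi',\Psi,\Psi^*$ and $1/k$ by a parameter $z$. Solve recursively for a formal series $\sum_{j\ge1}z^j(u_j,v_j)$. Each $u_j$ or $v_j$ is an integral of expressions $k^{-l}Y$, where $Y$ is a left or right term, respectively, of degree $j-l$.

The total absolute weight of these expressions is at most $C^j$. Indeed, the generating series of the weights is majorized by the solution of
$$y=2z+zy+\frac{2(y^2+z)}{1-y},\qquad y(0)=0,$$
which is analytic near zero. The same bound holds for the coefficients of $\mathcal N$.

By Lemma 4, a term $Y$ of degree $m\le q$ satisfies
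$$\mathbb E\|Y\|^q\le N\,\mathbb E\,\tau\big((YY^\dagger)^{q/2}\big)\le N\theta^{mq}.$$
So for $j\le q$, the operator norms of all coefficients of order $j$ have $L^q$ norm at most $(C\theta)^j$.

Hölder's inequality in the time integral of (17), followed by Markov's inequality, controls these coefficients uniformly in $t\le T$. For the Gaussian part of order one, the probability that $\|\xi(t)\|$ or $\|\xi'(t)\|$ exceeds $\sqrt\theta/3$ before time $T$ is at most $CTe^{-cn\theta}$. Together with (6), this shows that outside an event of negligible probability,
$$\|\Psi\|\le\sqrt\theta,\qquad\|u_j(t)\|,\ \|v_j(t)\|\le\theta^{j/2}\quad(j\le q,\ t\le T). \tag{18}$$

**Comparison with the diffusion.** Assume (18), and substitute $\sum_{j\le q}z^j(u_j,v_j)$ into the equation with parameter $z$. The residual is holomorphic and bounded by $C$ for $|z|\le\theta^{-1/4}$, because $\|\Psi(y)\|,\|\Psi^*(y)\|\le2\|y\|$. It vanishes to order $q+1$ at zero. At $z=1$ it is therefore $O(\theta^{q/4})$, which is negligible.

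Put $(\tilde u,\tilde v)=\sum_{j\le q}(u_j,v_j)$. Both components have norm at most $2\sqrt\theta$. By the Lipschitz bound on $\mathcal N$, the solution of (17) stays negligibly close to $(\tilde u,\tilde v)$ as long as it remains in $\mathcal U$. By continuity it does not reach the boundary before time $T$. The stationary copy at time $T$ is thus negligibly close to $(\tilde u,\tilde v)(T)$. This proves the first assertion of Lemma 6.

By the $L^q$ bounds, the complement of (18) contributes negligibly to expectations. Hence $\int uKv\,dQ_K$ may be replaced by
$$\sum_{i,j=1}^q\mathbb E_\xi\big[u_i(T)\,K\,v_j(T)\big],$$
with negligible error in $L^1(\nu)$ on the set $\|\Psi\|\le\frac1{10}$. By Proposition 5, the mean distance of this sum from $\mathbb CK$ is at most
$$\sum_{i,j\ge1}(C\theta)^{i+j}/\sqrt N\le C\theta^2/\sqrt N .\qquad∎$$
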